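# Two-Sided Confluences, Local Lattices and Closed Pattern Mining

Claude

*Autonomous unpublished manuscript*

**Abstract.** Formal concept analysis extends to the case in which one of the two lattices of a Galois connection is reduced to a subconfluence, typically the family of connected vertex subsets of a graph. We ask which ordered sets the concepts can form when both finite lattices are reduced in this way. They are exactly the finite local lattices, i.e. the finite ordered sets whose intervals are lattices. Two classes of graphs produce all of them if and only if each class has every graph as an induced minor. We then require extents to be $j$-connected and intents to be $k$-connected, for fixed $j\le k$. The concepts can be listed with polynomial delay when $j\le 1$. When $j\ge2$ they cannot be listed in output-polynomial time unless P = NP. Deciding whether a concept exists is NP-complete for $j\ge2$ and $k\ge3$, but takes time $n^{O(\log n)}$ for $j=k=2$.

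**Contents.** 1 Introduction · 2 Interior operators of a subconfluence · 3 From Galois confluences to local lattices · 4 Local lattices as concept posets · 5 Algorithmics · 6 Discussion · 7 Conclusion · A Proofs

## 1 Introduction

In formal concept analysis (FCA) a Galois connection relates an extensional space, the subsets of a set of objects, to an intensional space, a lattice of patterns. A concept is an object subset together with a pattern occurring in all its objects, such that neither can be enlarged. The concepts form a lattice, and every finite lattice is obtained in this way [5].

Often only connected patterns, or only connected object subsets, are of interest. Boley, Horváth, Poigné and Wrobel [2] identified the set systems on which a support closure operator still exists. Soldano [10] developed the corresponding order theory. He calls *confluence* a finite ordered set whose principal up sets are lattices, and shows that when one space is reduced to a subconfluence, the concepts form a confluence. The same ordered sets are studied as *chainmails* by du Plessis, Janelidze and Wessels [4]. On the algorithmic side, Haraguchi and Nagamochi [6] list the concepts with polynomial delay whenever the maximal connected parts of a set can be computed in polynomial time. This covers $k$-connected subgraphs for fixed $k$.

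These results impose connectivity on one side only. Yet objects and items may each carry a graph, as do neighbouring tissue samples and interacting genes. The reduction of both spaces is named in [10] as further work, with no definition or conjecture. The obstacle is that closing the pattern first and closing the object subset first no longer give the same concept. We ask the following question, which to our knowledge has not been raised:

> Which ordered sets do the concepts form when both spaces are confluences, and which graphs are needed to obtain them all?

First, we show that every interval of the ordered set of concepts is a Galois lattice (Theorem 1), and that no other restriction holds (Corollary 1). The converse comes from a completion by connected cuts (Theorem 2), modelled on the completion of MacNeille [7] and its extension property [1]. Connected components of sets of bounds were used before, for a different purpose, in Ottina's crosscut poset [9]. We then characterize the graph classes that produce every finite local lattice (Theorem 3). Graphs of maximum degree three suffice, and planar graphs do not.

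Second, we determine whether the tractability of the one-sided case survives. It does when one side is strongly accessible and has few minimal elements, and the maximal connected parts on the other side are computable in polynomial time (Theorem 4). For minimum degree, edge connectivity and vertex connectivity constraints we classify all pairs of orders $(j,k)$ (Theorem 5). Listing becomes hard as soon as both orders reach two. The pair $(2,2)$ is exceptional, since one concept can then still be found in quasi-polynomial time.

Section 2 recalls subconfluences. Section 3 defines two-sided concepts and describes their intervals, and Section 4 proves the representation theorems. Section 5 deals with algorithms and hardness. A discussion and a conclusion follow. The longer proofs are in Appendix A.

## 2 Interior operators of a subconfluence

All sets are finite and all graphs are simple. For an ordered set $Q$ we write $Q^x=\{y\mid y\ge x\}$ and $Q_x=\{y\mid y\le x\}$. Its *intervals* are the sets $[x,y]=Q^x\cap Q_y$ with $x\le y$. A vertex subset of a graph is *connected* if it is nonempty and induces a connected subgraph. A subset of an ordered set is connected if it is so in the comparability graph.

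**Definition 1** ([10]). A subset $F$ of a lattice $T$ is a *subconfluence* of $T$ if $x\vee y\in F$ whenever $x,y\in F$ have a common lower bound in $F$.

We call *components* of $x\in T$ the maximal elements of $F\cap T_x$. The following facts are known [4, 10].

**Lemma 1.** *Let $F$ be a subconfluence of $T$, $t\in F$ and $x\ge t$. Then $F\cap[t,x]$ has a greatest element $p_t(x)$, which is the only component of $x$ above $t$. The map $p_t$ is monotone, and $p_t(x)=p_{t'}(x)$ for every $t'\in F\cap[t,x]$.*

**Proof.** The set $F\cap[t,x]$ is nonempty, is closed under join and grows with $x$. Its greatest element is a component, and no other of its elements is. Both $p_t(x)$ and $p_{t'}(x)$ are components of $x$ above $t$. □

A *Galois connection* between lattices $X$ and $L$ is a pair of maps $\mathrm i:X\to L$ and $\mathrm e:L\to X$ such that $a\le \mathrm e(b)\iff b\le \mathrm i(a)$.

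**Proposition 1** (see [5]). *The maps $\mathrm i$ and $\mathrm e$ are order reversing. The pairs $(a,b)$ with $a=\mathrm e(b)$ and $b=\mathrm i(a)$ form a lattice, the Galois lattice, in which*
$$(a,b)\le(a',b')\iff a\le a'\iff b\ge b'.$$

## 3 From Galois confluences to local lattices

### 3.1 Concepts of a pair of subconfluences

Let $(\mathrm i,\mathrm e)$ be a Galois connection between lattices $X$ and $L$. Let $E\subseteq X$ and $F\subseteq L$ be subconfluences. The operators of Lemma 1 are written $p_s$ for $E$ and $q_t$ for $F$.

**Definition 2.** A pair $(a,b)\in E\times F$ is *incident* if $a\le\mathrm e(b)$. It is a *concept*, with *extent* $a$ and *intent* $b$, if $a$ is a component of $\mathrm e(b)$ and $b$ is a component of $\mathrm i(a)$. The *concept poset* $P$ is the set of concepts ordered by
$$(a,b)\le(a',b')\iff a\le a'\text{ and }b\ge b'.$$

Equivalently, the concepts are the incident pairs that are maximal in the product order of $E\times F$. When $E=X$ and $F=L$, $P$ is the Galois lattice.

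In the standard case $X=2^O$ and $L=2^I$, and a relation tells which objects of $O$ have which items of $I$. The connection is then $(\mathrm{int},\mathrm{ext})$, where $\mathrm{int}(A)$ is the set of items shared by all objects of $A$, and $\mathrm{ext}(B)$ is the set of objects having all items of $B$. When $E$ and $F$ consist of the connected subsets of a graph $G$ on $O$ and of a graph $H$ on $I$, we call $P$ a *concept poset over $(G,H)$*.

**Example 1.** Let $G$ and $H$ both be the path $1-2-3$. Let every object have every item, except that object 2 lacks item 2. The concepts are the four sides of a square frame:
$$(1,123),\quad(3,123),\quad(123,1),\quad(123,3).$$
Each of the first two is below each of the last two, so neither $P$ nor its dual is a confluence. Starting from the incident pair $(1,1)$, we reach $(1,123)$ if we enlarge the intent first, and $(123,1)$ if we enlarge the extent first.

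### 3.2 Intervals as Galois lattices

**Definition 3.** A *local lattice* is an ordered set all of whose intervals are lattices.

Confluences and their duals are local lattices. For an incident pair $(s,t)$, let
$$P(s,t)=\{(a,b)\in P\mid a\ge s,\ b\ge t\}.$$
This set takes the place of the closure of $(s,t)$.

**Theorem 1.** *For every incident pair $(s,t)$, the set $P(s,t)$ is the Galois lattice of the connection $(q_t\circ\mathrm i,\ p_s\circ\mathrm e)$ between $E\cap[s,\mathrm e(t)]$ and $F\cap[t,\mathrm i(s)]$. The sets $P(s,t)$ are exactly the intervals of $P$. In particular $P$ is a local lattice.*

**Proof.** The sets $E'=E\cap[s,\mathrm e(t)]$ and $F'=F\cap[t,\mathrm i(s)]$ have least elements and are closed under join, so they are lattices. For $a\in E'$ we have $t\le\mathrm i(a)\le\mathrm i(s)$, so $q_t(\mathrm i(a))$ is defined and lies in $F'$. Symmetrically, $p_s\circ\mathrm e$ maps $F'$ to $E'$. For $a\in E'$ and $b\in F'$,
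$$b\le q_t(\mathrm i(a))\iff b\le\mathrm i(a)\iff a\le\mathrm e(b)\iff a\le p_s(\mathrm e(b)).$$
We thus have a Galois connection. By Lemma 1 its Galois lattice consists of the concepts lying in $E'\times F'$. Every $(a,b)\in P(s,t)$ lies there, because $a\le\mathrm e(b)\le\mathrm e(t)$ and $b\le\mathrm i(a)\le\mathrm i(s)$. This proves the first assertion.

A concept lying between two members of $P(s,t)$ belongs to $P(s,t)$. Since $P(s,t)$ has a least and a greatest element, it is an interval.

Conversely, let $x=(a,b)\le y=(a',b')$. The pair $(a,b')$ is incident and $[x,y]\subseteq P(a,b')$. By Proposition 1, either coordinate determines the order of $P(a,b')$. Any member $(c,d)$ of this lattice has $c\ge a$ and $d\ge b'$, so it is above $x$ and below $y$. □

The least element of $P(s,t)$ is obtained by enlarging the intent first, and the greatest by enlarging the extent first.

If $E$ has a least element $s$, the principal down set of a concept $(a,b)$ is the lattice $P(s,b)$. Then $P$, ordered by intents, is a confluence. For $E=X$ we recover the Galois confluence of [10].

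## 4 Local lattices as concept posets

### 4.1 Completion by connected cuts

In a local lattice the join of a set may depend on the upper bound under which it is computed. The next lemma shows that it stays the same along a connected set of upper bounds. The first half of its proof is the known fact that connected subsets of a confluence have joins [4, Theorem 4].

**Lemma 2.** *Let $A$ and $B$ be connected subsets of a local lattice $R$, with $a\le b$ for all $a\in A$ and $b\in B$. There is an element $\sigma(A,B)$ which, for every $b\in B$, is the least upper bound of $A$ in $R_b$.*

**Proof.** Fix $b\in B$. List $A$ as $a_1,\dots,a_r$ so that each element after the first is comparable to an earlier one. Suppose that $a_1,\dots,a_{h-1}$ have a least upper bound $u$ in $R_b$. Take an earlier element comparable to $a_h$, and let $c$ be the smaller of the two. Then $u$, $a_h$ and all their common upper bounds in $R_b$ lie in the lattice $[c,b]$. The join of $u$ and $a_h$ in this lattice is therefore the least upper bound of $a_1,\dots,a_h$ in $R_b$. By induction $A$ has a least upper bound $\sigma_b$ in $R_b$.

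Let $b\le b'$ in $B$. As $\sigma_b\in R_{b'}$, we have $\sigma_{b'}\le\sigma_b$. Then $\sigma_{b'}\in R_b$, so $\sigma_b\le\sigma_{b'}$. Since $B$ is connected, $\sigma_b$ does not depend on $b$. □

Let $Q$ be any ordered set. Take $O=I=Q$, the relation $\le$, and the comparability graph of $Q$ on both sides. We denote the resulting concept poset by $\widehat Q$ and call its elements *connected cuts*. The map $x\mapsto(Q_x,Q^x)$ is an order embedding, through which we regard $Q$ as a subset of $\widehat Q$.

**Definition 4.** An ordered set $R$ containing $Q$ as an ordered subset is a *connected extension* of $Q$ if $Q\cap R_x$ and $Q\cap R^x$ are connected for every $x\in R$.

**Theorem 2.** *Let $Q$ be a finite ordered set.*

1. *$\widehat Q$ is a local lattice and a connected extension of $Q$.*
2. *Every monotone map from $Q$ to a local lattice extends to a monotone map on $\widehat Q$.*
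3. *If a local lattice $R$ is a connected extension of $Q$, the inclusion of $Q$ extends to an order embedding of $\widehat Q$ in $R$.*

**Proof.** 1. Theorem 1 shows that $\widehat Q$ is a local lattice. Let $(A,B)$ be a connected cut. As a connected component of the down set $\mathrm{ext}(B)$, the set $A$ is a down set. So every $x\in A$ satisfies $Q_x\subseteq A$ and $Q^x\supseteq B$. It follows that the elements of $Q$ below $(A,B)$ are exactly those of $A$. Dually, those above it are exactly those of $B$.

2. Let $\varphi$ be the map. It sends connected sets to connected sets, so we may put $\psi(A,B)=\sigma(\varphi[A],\varphi[B])$. Computing under $\varphi(x)$ gives $\psi(Q_x,Q^x)=\varphi(x)$. If $(A,B)\le(A',B')$, choose $b\in B'\subseteq B$. Both images are then least upper bounds under $\varphi(b)$, and $A\subseteq A'$ gives $\psi(A,B)\le\psi(A',B')$.

3. Let $\varphi$ be the inclusion and $z=\psi(A,B)$. The set $Q\cap R_z$ is connected, contains $A$ and is contained in $\mathrm{ext}(B)$. It is therefore equal to the component $A$. In the same way $Q\cap R^z=B$. Hence $\psi(A,B)\le\psi(A',B')$ implies $A\subseteq A'$ and $B\supseteq B'$. □

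**Corollary 1.** *For a finite ordered set $Q$ the following are equivalent:*

1. *$Q$ is isomorphic to the concept poset of a pair of subconfluences;*
2. *$Q$ is isomorphic to a concept poset over a pair of graphs;*
3. *$Q$ is a local lattice.*

**Proof.** Clearly 2 implies 1, and 1 implies 3 by Theorem 1. A local lattice $Q$ is a connected extension of itself, so $\widehat Q$ embeds in $Q$ by Theorem 2. As $Q\subseteq\widehat Q$ and both are finite, $\widehat Q=Q$. □

### 4.2 Graphs that represent every local lattice

A graph $K$ is an *induced minor* of $G$ if there are disjoint connected subsets $V_u$ of $G$, one for each vertex $u$ of $K$, such that for $u\ne v$ an edge joins $V_u$ to $V_v$ exactly when $uv$ is an edge of $K$.

**Theorem 3** (See proof A.1). *Let $\mathcal G$ and $\mathcal H$ be classes of graphs. The following are equivalent:*

1. *every finite local lattice is isomorphic to a concept poset over some $(G,H)\in\mathcal G\times\mathcal H$;*
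2. *every graph is an induced minor of a member of $\mathcal G$ and of a member of $\mathcal H$.*

**Example 2.** Replacing each vertex by a path shows that every graph is an induced minor of a graph of maximum degree three. Such graphs, used on both sides, therefore give every finite local lattice. On the other hand, the classes of planar, chordal and complete graphs are each closed under induced minors. If one side is restricted to one of these classes, some local lattice is missed, whatever the other graph and the data are.

## 5 Algorithmics

From now on $X=2^O$, $L=2^I$ and $n=|O|+|I|$. A listing algorithm has *polynomial delay* if the time before the first output, between two outputs and after the last one is polynomial in $n$. It is *output-polynomial* if its total time is polynomial in $n$ and the number of outputs.

### 5.1 One strongly accessible side

The family $E$ is *strongly accessible* [2] if for all $A\subsetneq C$ in $E$ there is $o\in C\setminus A$ with $A\cup\{o\}\in E$. In that case $p_m(Y)$ is computed from $m$ by adding elements of $Y$ one at a time, staying in $E$, for as long as possible.

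We fix an order on $\min(E)$, and write $\mathrm{first}(A)$ for the first minimal element contained in $A\in E$. Algorithm 1 uses the exclusion list of [2] and the loop over minimal elements of [10]. It adds a branching over the components of the intent, a step also used in the one-sided algorithm of [6].

```
Algorithm 1
for all m in min(E) and all components B of int(m) do
    A ← p_m(ext(B))
    if first(A) = m then enum(A, B, m, ∅)

Function enum(A, B, m, EL)          /* EL is passed by value */
output (A, B)
for all o ∉ A ∪ EL such that A ∪ {o} ∈ E do
    for all components B' of B ∩ int({o}) do
        A' ← p_m(ext(B'))
        if A' ∩ EL = ∅ and first(A') = m then enum(A', B', m, EL)
    EL ← EL ∪ {o}
```

**Theorem 4** (See proof A.2). *Let $E\subseteq2^O$ and $F\subseteq 2^I$ be subconfluences, with $E$ strongly accessible. Suppose that in time polynomial in $n$ one can list $\min(E)$, test membership in $E$, and list the components in $F$ of any subset of $I$. Then Algorithm 1 lists every concept exactly once, with polynomial delay and in polynomial space.*

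The case $F=2^I$ is the strongly accessible setting of [10], with objects and items exchanged. The case $E=2^O$ is the setting of [6].

### 5.2 Higher connectivity on both sides

For $k\ge1$, a *connectivity of order $k$* is any one of the following three properties of a nonempty vertex subset:

- it induces a $k$-connected graph (with at least $k+1$ vertices);
- it induces a $k$-edge-connected graph (with at least two vertices);
- it induces a connected graph of minimum degree at least $k$.

Each property implies the next. The connectivity of order 0 is plain connectedness. The next lemma is standard; compare [6].

**Lemma 3.** *For fixed $k$, the subsets having a given connectivity of order $k$ form a subconfluence, and the components of any vertex subset $Y$ can be listed in polynomial time.*

**Proof.** Two members that contain a common member share at least $k+1$ vertices. Each of the three properties then passes to their union.

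For $k=0$ and for minimum degree, repeatedly delete from $Y$ the vertices of degree less than $k$, then take the connected components. For edge connectivity, repeatedly split along a cut with fewer than $k$ edges, and discard singletons.

For vertex connectivity, repeatedly split along a separator with fewer than $k$ vertices, keeping the separator in both parts, and discard the parts with at most $k$ vertices. Every $k$-connected subset stays inside some part. The sum of $|Y'|-k$ over the current parts $Y'$ decreases at each split, so there are at most $|Y|$ splits. The maximal final parts are the components. □

**Theorem 5** (See proofs A.3 and A.4). *Fix $0\le j\le k$, a connectivity of order $j$ and a connectivity of order $k$. Given a graph $G$ on $O$, a graph $H$ on $I$ and a relation between $O$ and $I$, let $E$ and $F$ be defined by these connectivities in $G$ and $H$ respectively.*

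1. *If $j\le1$, the concepts can be listed with polynomial delay and in polynomial space.*
2. *If $j\ge2$, they cannot be listed in output-polynomial time unless P = NP.*
3. *If $j\ge2$ and $k\ge3$, deciding whether a concept exists is NP-complete.*
4. *If $j=k=2$, one can find a concept, or decide that there is none, in time $n^{O(\log n)}$.*

The assumption $j\le k$ loses nothing, as the two sides may be exchanged. We prove the positive statements here.

**Proof of 1.** For $j\le1$, the family $E$ consists of the connected subsets with at least $j+1$ vertices. It is strongly accessible, and its minimal elements are the vertices or the edges of $G$. Theorem 4 and Lemma 3 apply. □

**Proof of 4.** Every member of $E$ or $F$ contains a cycle, and the vertex set of a cycle has all three connectivities of order 2. So a concept exists if and only if some cycle $C$ of $G$ and some cycle $D$ of $H$ have incident vertex sets. Call such a pair $(C,D)$ a *solution*. By Theorem 1 and Lemma 3, a solution extends to a concept in polynomial time.

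For $Y\subseteq I$, let $\beta(Y)$ be the dimension of the cycle space of $H[Y]$ over the two-element field. It is positive exactly when $H[Y]$ contains a cycle. The cycle space of $H[Y_1\cap Y_2]$ is the intersection of those of $H[Y_1]$ and $H[Y_2]$. Hence, for $Y_1,Y_2\subseteq Y$,
$$\beta(Y_1\cap Y_2)\ge\beta(Y_1)+\beta(Y_2)-\beta(Y).\tag{1}$$

We describe a procedure $\mathit{search}(Y)$ that returns a solution whenever there is one with $D$ inside $Y$. If $\beta(Y)=0$, it fails. Otherwise, regard the paths of $G$ as vertex sequences, the empty sequence included. For a path $\pi$, let $Y_\pi$ be the set of items of $Y$ shared by all vertices of $\pi$. Call $\pi$ *light* if
$$\beta(Y_\pi)>\beta(Y)/2.$$
The empty path is light, and so is every prefix of a light path. We can therefore generate the light paths by appending one vertex at a time. There are two possible outcomes.

- Two distinct light paths $\pi,\pi'$ appear with the same first vertex and the same last vertex. Their union contains a cycle $C$. By (1), $H[Y_\pi\cap Y_{\pi'}]$ contains a cycle $D$. We stop and return the solution $(C,D)$.
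- No such pair appears. There are then at most $n^2+1$ light paths. We call $\mathit{search}(Y_\pi)$ for each path $\pi$ that is not light and extends a light path by one vertex, and return any solution found.

Suppose that $(C,D)$ is a solution with $D$ inside $Y$, and write $C=o_1o_2\dots o_\ell$. If the path $o_1o_2\dots o_\ell$ is light, so is the path $o_1o_\ell$, and the first outcome occurs. So in the second outcome this path has a shortest prefix $\pi$ that is not light. We call $\mathit{search}(Y_\pi)$, and $D$ lies inside $Y_\pi$. Correctness follows by induction on $\beta(Y)$.

Each call does polynomial work and makes at most $n(n^2+1)$ recursive calls, in each of which $\beta$ is at least halved. Since $\beta(I)\le n^2$, the depth is $O(\log n)$, and $\mathit{search}(I)$ takes time $n^{O(\log n)}$. □

## 6 Discussion

The three levels of the theory now compare as follows.

| Spaces reduced to subconfluences | Structure of the concepts | Parts guaranteed to be lattices |
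|---|---|---|
| none [5] | lattice | the whole ordered set |
| one [10] | confluence, when ordered by the reduced side | principal up sets |
| both | local lattice | intervals |

The last step changes the shapes that a concept diagram can have. Every connected component of a confluence has a greatest element [4, Theorem 8]. By contrast, the nonempty faces of any finite simplicial complex form a local lattice, hence a concept poset. A two-sided diagram can thus record holes in the data, as in Example 1.

Regarding algorithms, the hypothesis that suffices on one side [6] does not suffice on two unless P = NP. Indeed, in all the hard cases of Theorem 5, components are computable in polynomial time on both sides.

For $j=k=2$, the existence problem is not NP-hard unless every problem in NP can be solved in quasi-polynomial time. We do not know whether it is polynomial. One special case is: if $G=H$ and two vertices are related when they are distinct and nonadjacent, the problem asks for two disjoint cycles with no edge between them. Nguyen, Scott and Seymour [8] solve this case in polynomial time by bounding the number of induced paths. Theorem 5 allows two different graphs and an arbitrary relation.

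## 7 Conclusion

Finite local lattices are to two-sided connected FCA what finite lattices are to standard FCA, and the completion by connected cuts takes the role of the MacNeille completion. For ordinary connectedness the concepts can still be listed with polynomial delay. This fails, unless P = NP, once both sides require a connectivity of order two. The exact complexity of finding one concept for $j=k=2$ remains open.

## A Proofs

### A.1 Proof of Theorem 3

**2 ⇒ 1.** By Corollary 1 and symmetry, it is enough to show that a concept poset over $(G,H)$ is isomorphic to one over $(G',H)$ whenever $G$ is an induced minor of $G'$.

Let $(V_o)$ be the connected sets that witness the minor. Give every vertex of $V_o$ the items of $o$, and give no item to the other vertices of $G'$. Write $V_A=\bigcup_{o\in A}V_o$. For nonempty $B$, the vertices of $G'$ having all items of $B$ form $V_{\mathrm{ext}(B)}$. The components of this set are the sets $V_A$ with $A$ a component of $\mathrm{ext}(B)$. The items shared by $V_A$ are those of $\mathrm{int}(A)$. So $(A,B)\mapsto(V_A,B)$ is an isomorphism of concept posets.

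**1 ⇒ 2.** Let $K$ be a graph. Form $K^*$ by replacing each edge $uv$ with a path $u,u_v,v_u,v$. The *cells* are the vertices and edges of $K^*$, seen as sets of one or two vertices. Let $Q$ consist of:

- the cells, ordered by inclusion;
- for each pair $\{x,y\}$ of disjoint cells, two new elements, each strictly above exactly the cells that are contained in $x$ or contained in $y$;
- a greatest element $\top$.

For $c\le d\ne\top$ the interval $[c,d]$ is a chain, since no cell is contained in two disjoint cells. So for $c\neq\top$ the set $Q^c$ is a rooted tree with a greatest element added, which is a lattice. Hence $Q$ is a local lattice. Represent it over some $(G,H)\in\mathcal G\times\mathcal H$, and write $(A_c,B_c)$ for the concept corresponding to $c$.

*Claim. If $x$ and $y$ are disjoint cells, then $A_x$ and $A_y$ are anticomplete, i.e. disjoint and joined by no edge.*

Otherwise $A_x\cup A_y$ is connected, and $(A_x\cup A_y,B_\top)$ is an incident pair. By Theorem 1, $P(A_x\cup A_y,B_\top)$ has a least element $z$. The two new elements over $\{x,y\}$ belong to this lattice, so $z$ is below both. Thus $z$ is a cell contained in $x$ or in $y$. On the other hand, $x$ and $z$ both belong to the Galois lattice $P(A_x,B_\top)$, and $A_x\subseteq A_z$. Proposition 1 gives $x\le z$, and likewise $y\le z$. This is impossible for disjoint cells, and the claim follows.

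For a vertex $u$ of $K$, let $S_u$ be the union of the sets $A_c$ over the cells $c$ containing $u$. Each of these sets contains $A_{\{u\}}$, so $S_u$ is connected. By the claim, the sets $S_u$ are pairwise anticomplete.

For an edge $uv$ of $K$, let $M_{uv}=A_{\{u_v,v_u\}}$. This set is connected. It meets $S_u$, as both contain $A_{\{u_v\}}$, and similarly it meets $S_v$. By the claim it is anticomplete to every other $S_w$ and to every other $M_{u'v'}$.

For each edge $uv$, take a shortest path from $S_u$ to $S_v$ inside $M_{uv}$. Its inner vertices avoid $S_u\cup S_v$, and we add them all to one of these two sets. The enlarged sets are disjoint and connected, and two of them are joined by an edge exactly when the corresponding vertices are adjacent in $K$. So $K$ is an induced minor of $G$.

Exchanging objects and items reverses the order of the concepts. The same argument applied to the dual of $Q$ therefore shows that $K$ is an induced minor of a member of $\mathcal H$. □

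### A.2 Proof of Theorem 4

We first check that the pairs built by the algorithm are concepts. Let $m\subseteq S\in E$, let $B$ be a component of $\mathrm{int}(S)$, and put $A=p_m(\mathrm{ext}(B))$. Then $A$ is a component of $\mathrm{ext}(B)$ and contains $S$. As $B\subseteq\mathrm{int}(A)\subseteq\mathrm{int}(S)$, the set $B$ is a component of $\mathrm{int}(A)$. So $(A,B)$ is a concept.

This applies to the main loop with $S=m$. It also applies inside *enum* with $S=A\cup\{o\}$. Indeed, a member of $F$ lying between $B'$ and $\mathrm{int}(S)$ is contained in the only component of $\mathrm{int}(A)$ above $B'$, which is $B$. It is then contained in $B\cap\mathrm{int}(\{o\})$, and equals $B'$. Hence $B'$ is a component of $\mathrm{int}(S)$, and $(A',B')$ is a concept above $(A,B)$ with $o\in A'$.

We now prove by induction on $|O\setminus A|$ that each call $\mathit{enum}(A,B,m,EL)$ outputs, once each, exactly the concepts $(C,D)$ with
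$$(C,D)\ge(A,B),\qquad C\cap EL=\emptyset,\qquad\mathrm{first}(C)=m.\tag{2}$$

The concept $(A,B)$ satisfies (2) by the test preceding the call. By induction, the outputs of the recursive calls satisfy (2) and differ from $(A,B)$.

Let $(C,D)\ne(A,B)$ satisfy (2). Then $C\supsetneq A$, because concepts are maximal incident pairs. By strong accessibility the loop meets an element of $C$; let $o$ be the first one. The set $D$ lies in exactly one component $B'$ of $B\cap\mathrm{int}(\{o\})$, and
$$A'=p_m(\mathrm{ext}(B'))\subseteq p_m(\mathrm{ext}(D))=C.$$
At that moment $C$ is still disjoint from $EL$, and $m\subseteq A'\subseteq C$ gives $\mathrm{first}(A')=m$. So the recursive call is made, and it outputs $(C,D)$ once.

No other recursive call outputs $(C,D)$. Earlier loop elements are not in $C$, the other components for $o$ do not contain $D$, and later iterations have $o\in EL$. This completes the induction.

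In the main loop, the same argument shows that a concept $(C,D)$ is output exactly for $m=\mathrm{first}(C)$ and for the component of $\mathrm{int}(m)$ containing $D$.

Finally, the recursion depth is at most $|O|+1$. Each call produces an output on entry. Each call, as well as the main loop, does polynomial work outside its recursive calls. The delay and the space are therefore polynomial. □

### A.3 Proof of Theorem 5, statement 3

Both reductions start from the NP-complete problem 3-SAT [3]. The formula $\phi$ has variables $x_1,\dots,x_r$ and $s\ge2$ clauses, each on three distinct variables. Every vertex of $G$ and $H$ *carries* a set of literals, which is empty unless otherwise stated. An object has an item unless the two carry opposite literals.

Given a cyclic sequence of $N\ge3$ disjoint nonempty sets $W_1,\dots,W_N$, called *blocks*, the *necklace* is obtained by adding *junctions* $z_1,\dots,z_N$ and joining every vertex of $W_h$ to $z_h$ and $z_{h+1}$, with indices modulo $N$. One vertex from each block, together with all junctions, induces a cycle. Consequently:

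> (∗) A nonempty subset of a necklace that induces minimum degree at least 2, and has at most one vertex in each block, meets every block.

A concept exists if and only if an incident pair exists, so the problem is in NP. We first prove hardness for $(j,k)=(2,3)$.

**Construction.** Add to $\phi$ the clauses $x_i\vee\neg x_i$ for all $i$. Let $G$ be the necklace with $r$ blocks, where block $i$ has two vertices, carrying $x_i$ and $\neg x_i$ respectively. To build $H$, start from a forest made of:

- an isolated vertex, the *hub*;
- a *clause vertex* for each clause;
- for each occurrence of a literal in a clause, a *literal vertex* that carries this literal and is adjacent to the clause vertex and to two new *leaves*.

Then add an even cycle $R$, each vertex of which has exactly one neighbour in the forest. Every second vertex of $R$ is joined to the hub. The other vertices are distributed so that each leaf has three neighbours on $R$ and each clause vertex has two. This determines the length of $R$.

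**From an incident pair to an assignment.** Let $A$ and $B$ be nonempty sets that induce minimum degree at least 2 and 3 respectively, with $A\subseteq\mathrm{ext}(B)$. The set $B$ cannot lie inside the forest, so it meets $R$. The vertices of $R$ have degree exactly 3 in $H$. Hence $B$ contains all of $R$ and all clause vertices. Each clause vertex needs a third neighbour in $B$, so $B$ carries a literal of every clause.

In particular $B$ carries $x_i$ or $\neg x_i$ for every $i$. So $A$ has at most one vertex in each block, and exactly one by (∗). Thus $A$ defines an assignment. All literals carried by $B$ are true under it, so it satisfies $\phi$.

**From an assignment to an incident pair.** Given a satisfying assignment, obtain $A$ and $B$ by deleting from $G$ and $H$ the vertices that carry a false literal. Then $A\subseteq\mathrm{ext}(B)$ and $G[A]$ is a cycle. We show that $H[B]$ is 3-connected. Delete from it a set $S$ of at most two vertices.

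We claim that $R\setminus S$ lies in a single component. This is clear unless $S$ consists of two vertices of $R$. In that case every arc of $R\setminus S$ containing a neighbour of the hub lies in the component of the hub. An arc containing none is a single vertex $z$, and both vertices of $S$ are then joined to the hub. The neighbour of $z$ in the forest has another neighbour on $R$, which must lie on the other arc. This proves the claim.

The other surviving vertices lie in the same component:

- The hub and each leaf have at least three neighbours on $R$.
- A clause vertex keeps a neighbour on $R$, or else $S\subseteq R$ and it reaches a leaf through a true literal vertex.
- A literal vertex keeps one of its three neighbours.

So $(A,B)$ is an incident pair, whichever connectivities of orders 2 and 3 were chosen.

**Higher orders.** Add $j-2$ vertices to $G$ and $k-3$ vertices to $H$, each adjacent to all other vertices of its graph and carrying no literal. Adding them to the pair just built gives a $j$-connected set and a $k$-connected set. Conversely, removing them from any incident pair leaves nonempty sets that induce minimum degree at least 2 and 3. So the reduction holds for all $j\ge2$ and $k\ge3$. □

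### A.4 Proof of Theorem 5, statement 2

An output-polynomial algorithm decides in polynomial time whether its output is empty. For $k\ge3$ the result therefore follows from A.3. Let $j=k=2$.

**Construction.** Let $G$ and $H$ be copies of the same necklace with $N=s(r+1)$ blocks. For each clause in turn, the necklace has $r$ blocks of *types* $1,\dots,r$, followed by one block of type 0.

- A block of type $i\ge1$ has two vertices, carrying $x_i$ and $\neg x_i$ respectively.
- The block of type 0 has seven vertices, one for each assignment of the three variables of the clause that satisfies it. Each carries the three literals made true by its assignment.

Call a vertex subset *consistent* if it carries no two opposite literals. Two vertices of one block never form a consistent set. By (∗), a consistent member of $E$ or $F$ meets every block, and so defines a satisfying assignment.

Conversely, given a satisfying assignment, the vertices carrying no false literal induce a cycle $A$. The pair $(A,A)$ is incident, and no vertex can be added on either side. Hence $\phi$ is satisfiable if and only if some concept has a consistent extent.

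**If $\phi$ is unsatisfiable, there are at most $2^{26}N^6$ concepts.** Let $(A,B)$ be a concept. The set $B$ is not consistent, so it carries both literals of some variable $x_i$, and $A$ misses all blocks of type $i$. Since $A$ is connected and induces minimum degree at least 2, we obtain the following.

- The blocks met by $A$ form an arc of the necklace, in which no type occurs twice.
- The junctions in $A$ are exactly those adjacent to these blocks.
- The first block and the last block of the arc each contain at least two vertices of $A$.

The same holds for $B$.

We claim that no type $i\ge1$ occurs in both arcs. Otherwise, start from the block of type $i$ in each arc and move forward in both until one arc reaches its last block. The two current blocks have the same type. If this type were not 0, one of $A,B$ would carry both literals of the corresponding variable and the other at least one, contradicting incidence. So it is 0. Moving backward, we reach type 0 in the same way. The arc of $A$ then contains type 0 twice, a contradiction.

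Let $U$ be the set of variables of the type 0 block in the arc of $B$, with $U=\emptyset$ if there is no such block. Consider a block of type $i\ge1$ in the arc of $A$, with $x_i\notin U$. By the claim, $B$ carries no literal of $x_i$. So adding a vertex of this block to $A$ preserves incidence. It also preserves each connectivity of order 2, because the vertex has two neighbours in $A$. By maximality, $A$ contains the whole block.

Thus $A$ is determined by:

- its arc, with at most $N^2$ choices;
- the set $U$, with at most $s+1\le N$ choices;
- its intersection with at most three blocks of size two and one block of size seven, with at most $2^{13}$ choices.

There are at most $2^{13}N^3$ extents. By symmetry the same bound holds for intents, which gives the stated bound on concepts.

**Conclusion.** Run an output-polynomial listing algorithm for the time it is allowed on instances of this size with at most $2^{26}N^6$ concepts. If it has not stopped, $\phi$ is satisfiable. If it has, $\phi$ is satisfiable exactly when one of the listed extents is consistent. This decides 3-SAT in polynomial time. □
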